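# A Tight Bound on the Number of Stationarity Subproblems in High-Dimensional Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some augmented Lagrangian methods replace the nonlinear subproblem by one linear system. We show that, in the worst case and in high dimension, this costs only a constant factor in outer iterations, provided that the inner solver may return any stationary point. We assume a feasible start and smooth constraints of locally constant rank that define a compact set without isolated points; the objective may have additional free variables. Every deterministic method whose subproblems ask for a stationary point of a merit function, built from derivatives of the objective at one point, then needs $\Omega(\varepsilon^{-(p+1)/p})$ subproblems to find an $\varepsilon$-KKT point when the $p$th derivative is Lipschitz. This order is optimal, and for $p=1$ one positive definite linear system per iteration attains it. The bound for $p=1$ also holds on the unit sphere with no free variables. Under further topological conditions, the result extends to general systems of equations and to randomized methods.

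## 1. Introduction

We study the problem

$$\min\ f(x,y)\quad\text{s.t.}\quad c(x)=0, \tag{1}$$

where $x\in R^n$, $y\in R^N$, and $c:R^n\to R^m$. The constraints are fixed and known, and a point $x_0$ of $M=\{x\mid c(x)=0\}$ is given. We seek bounds that do not depend on the number $N$ of free variables.

The augmented Lagrangian (AL) method of Hestenes [1] and Powell [2] passes the function

$$\Phi_k=f-\lambda_k^Tc+\frac{\sigma_k}{2}\|c\|^2 \tag{2}$$

to an inner solver at each outer iteration. The standard convergence theories [3, 4] ask this solver only for an approximate stationary point. Niu and Yuan [5] and Wang and Yuan [6] replaced the inner solve by one trust region step. Zhang and Ni [7] reduced it to one regularized linear system and proved global convergence under a constant rank condition.

What is lost by this simplification? A linear system uses only local information. A stationary point of $\Phi_k$ may lie far away, and without constraints one such subproblem solves the whole problem. One might therefore expect that a good choice of merit functions, multipliers, proximal terms, or trust regions guarantees far fewer outer iterations. We prove that it does not.

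Let the derivatives of $f$ of orders $1,\dots,p+1$ be bounded, and let $M$ be compact and satisfy the constant rank condition. Let $N$ exceed a fixed power of $1/\varepsilon$, and let the solver return an arbitrary exact solution of each subproblem. Section 2 gives the precise model. The results are as follows.

1. If $M$ has no isolated points, every deterministic method based on stationary points of one-point merit functions needs $\Omega(\varepsilon^{-(p+1)/p})$ subproblems (Theorem 10). This order is attained without any nonlinear subproblem in $f$ (Theorem 6).
2. If every component of $M$ has Euler characteristic zero, the same bound holds for systems of equations of any nonzero degree that couple a fixed number of evaluation points. Otherwise one such system suffices (Theorem 12).
3. If $M$ admits a submersion onto a circle, the bound for one-point subproblems also holds for randomized methods (Theorem 14).
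4. For $p=1$, the first result holds on the unit sphere of high dimension, with no free variables (Theorem 15).

The freedom of the solver is essential. Suppose it returns a stationary point of $f+\varepsilon^{-2}\|c\|^2$ whose value is at most $f(x_0,0)\le\inf f+1$. That point is already $\varepsilon$-KKT. Descent conditions of this type were imposed by Lu and Zhang [8] and by Grapiglia and Yuan [9]. Birgin and Martínez [10] obtained logarithmic bounds on the number of outer iterations, but their method may stop at an infeasible stationary point. Our results give the optimal order when neither device is available.

Two lines of earlier work are closest. Carmon, Duchi, Hinder, and Sidford [11] proved the bound $\Omega(\varepsilon^{-(p+1)/p})$ for an oracle that returns derivatives at a chosen point. We borrow their idea of a chain of hidden coordinates. Their theorem does not cover our oracle, which solves a coercive unconstrained problem in one call.

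The other line is the complexity theory of total search. Fearnley et al. [12] classified KKT points on polytopes. Hollender and Zampetakis [13] showed that stationary points of bounded, noncoercive functions have no efficient black-box reduction to that problem, where efficient means polynomial in $\log(1/\varepsilon)$. Goldberg and Hollender [14] related the Euler characteristic to the complexity of finding zeros of vector fields. To our knowledge, no tight bound on the number of stationarity subproblems was known.

*Definition 1.* The constant rank condition holds if the Jacobian $A(x)$ of $c$ has constant rank near each point of $M$. For equality constraints this is the condition RCPLD used in [7]. A point $(x,y)$ is *$\varepsilon$-KKT* if $\|c(x)\|\le\varepsilon$ and $\|\nabla f(x,y)-A(x)^T\lambda\|\le\varepsilon$ for some $\lambda$.

Section 2 describes the class of methods and a simple algorithm. Section 3 proves the complexity bounds, Section 4 treats the sphere, and Section 5 concludes.

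*Notations.* We write $X=(x,y)$ and pad $A(x)$ with zero columns when it acts on $X$. The orthogonal projector onto its null space is $\Pi(x)$. Norms are Euclidean or the induced operator norms, $\chi$ is the Euler characteristic, and smooth means $C^\infty$. Constants $C$ may change from line to line, but never depend on $f$, $\varepsilon$, or $N$.

## 2. Methods and Algorithm

Fix an integer $p\ge1$ and a tolerance $\varepsilon>0$. Let $\mathcal F_p$ be the convex set of smooth functions on $R^{n+N}$ such that

- (F1) $\|D^jf\|\le1$ for $1\le j\le p+1$;
- (F2) $f(x_0,0)-\inf f\le1$;
- (F3) $y^T\nabla_yf(x,y)>0$ whenever $\|y\|\ge1/\varepsilon$.

Condition (F3) gives a known bound on the free variables at any solution.

*Definition 2.* A *$q$-point subproblem* consists of a bounded open set $O\subset R^\nu$ and equations $V_f(u)=0$, where $V_f:\bar O\to R^\nu$ has the form

$$X_i=\mathcal X_i\big(u,Jf(X_1),\dots,Jf(X_{i-1})\big),\qquad V_f(u)=\mathcal V\big(u,Jf(X_1),\dots,Jf(X_q)\big). \tag{3}$$

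Here $Jf$ lists the value and the derivatives of $f$ up to any chosen finite order. The dimension $\nu$ and the continuous maps $\mathcal X_1,\dots,\mathcal X_q,\mathcal V$ are arbitrary. We call $X_1,\dots,X_q$ the *evaluation points* of $u$.

The subproblem is *admissible* if, for every $f\in\mathcal F_p$ consistent with the information received so far, $V_f$ has no zero on $\partial O$ and has nonzero Brouwer degree on $O$. These functions $f$ form a convex set, so the degree is the same for all of them.

A *method* adaptively submits admissible subproblems and finally outputs a point. For each subproblem, the solver returns a zero $u$ of its own choice, together with $Jf(X_1),\dots,Jf(X_q)$. All other computation is free. A method *succeeds* if its output is $\varepsilon$-KKT for every $f\in\mathcal F_p$ and every choice of the solver.

*Remark 3.* The following are one-point subproblems of degree 1.

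(a) Find a stationary point of a coercive $C^1$ merit function whose gradient has the form (3) with $q=1$ and whose stationary points lie in a known ball. The degree is 1 by [15].

(b) Find a stationary point of such a function $\Phi$ over a compact convex set, with no growth condition. Take $V_f(u)=u-\operatorname{proj}(u-\nabla\Phi(\operatorname{proj}u))$ on a large ball.

(c) Evaluate derivatives at a chosen point. Take $V_f(u)=u$ and a constant $\mathcal X_1$.

In (a) and (b), the merit function may be (2) with any multipliers and any proximal term. It may also involve derivatives of $f$, auxiliary variables, or a retraction onto $M$.

The following algorithm uses only subproblems of type (c). Its step is that of [7] with zero multiplier, zero Hessian approximation, and fixed parameters.

*Algorithm 4.*

*Step 0 (initialization).* Choose $\mu\ge1$. Set $\sigma=\varepsilon^{-3}$, $X_0=(x_0,0)$, and $k=0$.

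*Step 1 (compute the step).* With $g_k=\nabla f(X_k)$, $c_k=c(x_k)$, and $A_k=A(x_k)$, solve

$$(\sigma A_k^TA_k+\mu I)s_k=-(g_k+\sigma A_k^Tc_k). \tag{4}$$

*Step 2 (termination test).* If $\mu\|s_k\|\le\varepsilon$ and $\|c_k\|\le\varepsilon$, return $X_k$. Otherwise set $X_{k+1}=X_k+s_k$, increase $k$, and repeat Step 1.

By (4), the returned point is $\varepsilon$-KKT with $\lambda=-\sigma(c_k+A_ks_k)$.

## 3. Worst-Case Complexity

The following assumptions hold throughout this section.

*Assumptions.* (A1) The map $c$ is smooth and satisfies the constant rank condition.

(A2) The set $\{x\mid\|c(x)\|\le\varepsilon_0\}$ is compact for some $\varepsilon_0>0$.

Thus $M$ is a finite union of compact connected manifolds with tangent spaces $\ker A(x)$. We fix $\varrho>0$ such that $\Pi$ and the nearest point projection $\pi$ onto $M$ are smooth on the *tube* $\{\operatorname{dist}(x,M)\le\varrho\}$.

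**Lemma 5.** *For sufficiently small $\varrho$, the following hold.*

*(a) On the tube, $\operatorname{dist}(x,M)\le C\|c(x)\|$, and the nonzero singular values of $A(x)$ are at least $1/C$. Every $x$ with $\|c(x)\|\le1/C$ lies in the tube.*

*(b) If $f\in\mathcal F_p$, $\varepsilon$ is small, and $(x,y)$ is $\varepsilon$-KKT, then $\|\Pi(\pi x)\nabla f(\pi x,y)\|\le C\varepsilon$.*

*(c) Every component of $M$ of positive dimension has even Euler characteristic.*

*Proof.* Part (a) follows from constant rank, (A2), and the expansion $c(x)=A(\pi x)(x-\pi x)+O(\|x-\pi x\|^2)$. For (b), we have $\|\Pi(x)\nabla f(x,y)\|\le\varepsilon$, and both factors are bounded and Lipschitz on the tube.

For (c), the constant rank theorem shows that $c$ maps a neighborhood of each feasible point submersively onto a manifold through 0. At nearby feasible points, the range of $A(x)$ is the tangent space of that manifold at 0. Hence this range is constant on each component of $M$, and $A(x)$ trivializes the normal bundle. All Stiefel–Whitney classes of the component in positive degree therefore vanish. The top class evaluates to the Euler characteristic modulo 2 [16, Corollary 11.12]. □

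### 3.1. Upper Bounds

These bounds are of a known type; see [17] for higher-order models. We include proofs to show that the lower bounds are sharp.

**Theorem 6.** *Let $f\in\mathcal F_p$ and let $\varepsilon$ be small.*

*(a) For a sufficiently large $\mu$ depending only on $c$, Algorithm 4 stops within $C\varepsilon^{-2}$ iterations.*

*(b) An $\varepsilon$-KKT point can be found with $C\varepsilon^{-(p+1)/p}$ derivative evaluations.*

*Proof.* (a) Let $\sigma\ge\mu^3$, and suppose $x_k$ is in the tube. Write $s_k=t_k+n_k$, where $t_k=\Pi(x_k)s_k=-\Pi(x_k)g_k/\mu$. Until $\mu$ is fixed, constants do not depend on it.

By (4) and Lemma 5(a), $\|n_k\|\le C(\|c_k\|+1/\sigma)$, and the component of $c_k+A_ks_k$ in the range of $A_k$ has norm at most $C\mu/\sigma$. The other component is $O(\|c_k\|^2)$, because $c_k=A_k(x_k-\pi x_k)+O(\|c_k\|^2)$. Taylor's theorem gives

$$\|c_{k+1}\|\le C\big(\|c_k\|^2+\|t_k\|^2+\mu/\sigma\big), \tag{5}$$

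$$f(X_{k+1})\le f(X_k)-(\mu-\tfrac12)\|t_k\|^2+C(\|c_k\|+1/\sigma). \tag{6}$$

Since $\|t_k\|\le1/\mu$, induction in (5) yields $\|c_k\|\le3C/\mu^2$ for large $\mu$. The iterates thus stay in the tube, and $C\|c_k\|^2\le\|c_k\|/2$. Summing (5) for $T\le\sigma$ gives

$$\sum_{k<T}\|c_k\|\le2C\Big(\sum_{k<T}\|t_k\|^2+\mu\Big).$$

Insert this into the sum of (6), fix $\mu$ large, and use (F2). We obtain $\sum_{k<T}(\|t_k\|^2+\|c_k\|)\le C$. Hence some $k<T$ has $\mu\|s_k\|+\|c_k\|\le C/\sqrt T$, which proves (a).

(b) At a feasible $X$, let $s$ globally minimize the Taylor polynomial of order $p$ plus $\|s\|^{p+1}$, subject to feasibility of $X+s$. This needs no further information on $f$. The objective decreases by at least $\|s\|^{p+1}/2$, and the projected gradient at $X+s$ has norm at most $(p+2)\|s\|^p$. By (F2), one of the first $T$ steps has $\|s\|^{p+1}\le2/T$. □

### 3.2. The Hard Functions

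The objective is built in stages. At any moment, the points where its projected gradient is small are controlled by a *profile* $P(x)$ that has not yet been chosen. We will choose $P$ so that the current subproblem has a solution that reveals no such point. A new hidden coordinate then removes these points without changing the answer. Each stage uses only $O(\varepsilon^{(p+1)/p})$ of the range allowed by (F2).

Fix a smooth function $S$ that equals 0 on $(-\infty,0]$, equals 1 on $[1,\infty)$, and has $S'>0$ on $(0,1)$. Put

$$\varphi(t)=S\Big(\frac{t-1}{3}\Big),\quad \delta(t)=S(3-t)^2,\quad \omega(t)=S\Big(\frac{t+2}{5}\Big),\quad \beta(v)=1-S\Big(\frac{\|v\|^2-1}{3}\Big).$$

Thus $\beta(v)=1$ for $\|v\|\le1$ and $\beta(v)=0$ for $\|v\|\ge2$. Also $\delta'^2\le C\delta$.

Let $\Lambda\ge1$, $0<\gamma\le1$, and $0<w\le1$. Let $K\le w^{-(p+1)}$ be a positive integer, and set $R=8\sqrt K$.

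A *profile* is a smooth function $P$ on $R^n$ with $\|D^jP\|\le\Lambda w^{-j}$ for $0\le j\le p+1$. A *valid pair* $(P,\psi)$ consists of two profiles such that $0\le\psi\le1$ and

$$w\|\Pi(x)\nabla P(x)\|\ge\gamma\qquad\text{whenever }x\in M\text{ and }\psi(x)<1. \tag{7}$$

A *stage* is a valid pair together with an index in $\{1,\dots,N\}$.

Suppose that stages $(P_j,\psi_j,i_j)$, $j=1,\dots,k$, with distinct indices are given, where $0\le k\le K$. Write $z=y/w$, $z_{(j)}=z_{i_j}$, and

$$\tau_j=\sum_{l\le j}\delta(z_{(l)}),\qquad G_j=S(\tau_j)-S(\tau_{j-1}).$$

For a further profile $P$, define

$$Q=\sum_{j\le k}G_j\big(P_j(x)-b\,\psi_j(x)\,\omega(z_{(j)})\big)+\big(1-S(\tau_k)\big)P(x),\qquad H=Q-\Lambda-a\sum_{j\le k}\varphi(z_{(j)}),$$

$$F_k[P](x,y)=\frac{w^{p+1}}{C_1}\Big(\beta(z/R)\,H+\kappa R\sqrt{R^2+\|z\|^2}\Big). \tag{8}$$

The weights $G_j$ and $1-S(\tau_k)$ are nonnegative and sum to 1, so $H\le0$.

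**Lemma 7.** *There are positive constants $a,b,\kappa,C_1$, depending only on $p,\Lambda,\gamma$, with the following properties.*

*(a) $F_k[P]$ satisfies (F1) and (F2). It satisfies (F3) if $2Rw\le1/\varepsilon$.*

*(b) Let $k<l\le K$. Suppose that $\|z\|>2R$, or else that $\psi_{k+1}$ vanishes near $x$ and $z_{(j)}<1$ for $k<j\le l$. Then $F_l[P]=F_k[P_{k+1}]$ near $(x,y)$ for every profile $P$.*

*(c) If $x\in M$ and $\|\Pi(x)\nabla F_k[P](x,y)\|<\kappa w^p/(2C_1)$, then $\|z\|<R$ and $z_{(j)}>3$ for all $j\le k$.*

*Proof.* We take derivatives in the scaled variables $(x/w,z)$. We first show that, for $b\le1$, the derivatives of $Q$ up to order $p+1$ are bounded independently of $k$.

The $j$th summand of $Q$ equals $\delta(z_{(j)})B_j$, where

$$B_j=\big(P_j-b\psi_j\omega(z_{(j)})\big)\int_0^1S'\big(\tau_{j-1}+t\delta(z_{(j)})\big)\,dt.$$

Near a given point, only indices with $\tau_{j-1}\le1$ contribute. For such an index, $\|\nabla\tau_{j-1}\|^2\le C\tau_{j-1}\le C$. The higher derivatives of $\tau_{j-1}$ are diagonal with bounded entries. Hence $B_j$ has bounded derivatives.

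The sum of $\delta(z_{(j)})$ over these indices is at most 2. By Leibniz's rule, a derivative of $\sum_j\delta(z_{(j)})B_j$ along a unit vector $v$ is therefore bounded by

$$C\sum_j\Big(\delta(z_{(j)})+\sqrt{\delta(z_{(j)})}\,|v_{(j)}|+v_{(j)}^2\Big)\le C.$$

The last term of $Q$ vanishes unless $\tau_k\le1$, so its derivatives are bounded in the same way. Polarization gives the claim.

Now set $b=\gamma/(2\Lambda)$ and $\kappa=(b/3)\min_{[-1,2]}\omega'$, so that $\kappa\le\gamma$. Choose $a$ such that $a\min_{[2,3]}\varphi'$ exceeds the bound on $\|\nabla Q\|$ by at least 4.

(a) We have $|H|\le CK$ and $\|DH\|\le C\sqrt K$, while $\|D^jH\|\le C$ for $2\le j\le p+1$. The $j$th derivative of $\beta(z/R)$ is $O(R^{-j})$. Thus the bracket in (8) has gradient $O(\sqrt K)$ and bounded derivatives of orders $2,\dots,p+1$. Its value at $(x_0,0)$ exceeds its infimum by at most $CK$. Since $w^{p+1}K\le1$ and $w^p\sqrt K\le1$, a large $C_1$ gives (F1) and (F2). For $\|z\|\ge2R$ only the square root remains, which gives (F3).

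(b) The case $\|z\|>2R$ is immediate. In the other case, $\varphi(z_{(j)})=0$ for $j>k$ and $\tau_{k+1}\ge1$ near the point. Hence $G_{k+1}=1-S(\tau_k)$, and all later weights vanish.

(c) We show that, at all other feasible points, the bracket in (8) has a derivative of size at least $\kappa/2$ in a unit tangent direction.

Suppose $\|z\|\ge R$. Obtain $v$ from $z$ by setting to zero those coordinates $z_{(j)}$, $j\le k$, with $|z_{(j)}|\le4$. Then $\|z-v\|^2\le16K=R^2/4$, so $z^Tv=\|v\|^2\ge\frac34\|z\|^2$. Along $v$, the function $H\le0$ is locally constant and $\beta(z/R)$ is nonincreasing. The derivative along $v/\|v\|$ is thus at least $\kappa R\|v\|/\sqrt{R^2+\|z\|^2}\ge\kappa$.

Now suppose $\|z\|<R$. Then $\beta(z/R)=1$, and the square root term has gradient $\kappa\vartheta z$ with $1/\sqrt2\le\vartheta\le1$. If some $z_{(j)}\in[2,3]$, the partial derivative in $z_{(j)}$ is at most $-4+3\kappa\le-1$.

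In the remaining case, let $j$ be the first index with $z_{(j)}<2$. All earlier coordinates exceed 3, so $Q=P_j-b\psi_j\omega(z_{(j)})$ near the point. There are three possibilities.

- If $\psi_j(x)<1$, the projected gradient in $x/w$ has norm at least $\gamma-b\Lambda=\gamma/2$, by (7).
- If $\psi_j(x)=1$ and $-1\le z_{(j)}<2$, the partial derivative in $z_{(j)}$ is at most $-3\kappa+2\kappa=-\kappa$.
- If $\psi_j(x)=1$ and $z_{(j)}<-1$, that derivative is at most $-\kappa/\sqrt2$. □

Given $\Lambda$ and $\gamma$, and with $C$ from Lemma 5(b), we set

$$w^p=4C_1C\varepsilon/\kappa,\qquad K=\lfloor w^{-(p+1)}\rfloor. \tag{9}$$

Then $K$ has order $\varepsilon^{-(p+1)/p}$ and $2Rw=O(\varepsilon^{-1/2})$. For small $\varepsilon$, all the functions $F_k[P]$ belong to $\mathcal F_p$. Lemmas 5(b) and 7(c) show that

$$\text{every }\varepsilon\text{-KKT point for }F_k[P],\ k\ge1,\text{ has }\|z\|<R\text{ and }z_{(k)}>3. \tag{10}$$

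After $k$ stages, we say that a valid pair $(P,\psi)$ *answers* a subproblem if $V_{F_k[P]}$ has a zero such that $\psi$ vanishes near the $x$-part of each of its evaluation points.

**Lemma 8.** *Let $N\ge257qK^2$, and consider a deterministic method with $q$-point subproblems. Suppose that, whenever all $F_k[P]$ are consistent with the information received, the next subproblem is answered by a valid pair. Then the method cannot succeed with fewer than $K$ subproblems.*

*Proof.* Say that a point *blocks* the index $i$ if $\|z\|\le2R$ and $z_i\ge1$. Each point blocks at most $4R^2=256K$ indices.

We keep all $F_k[P]$ consistent with the first $k$ answers. For the next subproblem, take an answering pair $(P_{k+1},\psi_{k+1})$ and return the corresponding zero. Choose an unused index $i_{k+1}$ that is not blocked by any evaluation point returned so far. By Lemma 7(b), all $F_{k+1}[P]$ are consistent with the $k+1$ answers.

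Suppose the method stops after $T<K$ subproblems. Add a stage with $P_{T+1}=0$ and $\psi_{T+1}=1$, using an index that is also not blocked by the output. At every stage, fewer than $K+256qK^2$ indices are excluded, so these choices are possible. All answers are correct for $f=F_{T+1}[0]$. By (10), the output is not $\varepsilon$-KKT. □

### 3.3. The Case of Odd Degree

The next lemma supplies the answering pairs. Its parameter $\xi$ will be the scaled gradient of the profile at the evaluation point. Let $\mathbb B$ be the closed unit ball in $R^n$.

**Lemma 9.** *Let $M\subset R^n$ be a finite disjoint union of closed connected submanifolds $M_i$ with even Euler characteristics. Let $\varrho$ be a tube radius, and let $\Pi$ denote projection onto the tangent spaces. Let $x:\bar O\to R^n$ and $W:\bar O\times\mathbb B\to R^\nu$ be continuous. Suppose that $W\ne0$ on $\partial O\times\mathbb B$ and that $W(\cdot,0)$ has odd degree. Then $W$ has a zero $(u,\xi)$ with*

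$$\operatorname{dist}(x(u),M)\ge\varrho\qquad\text{or}\qquad\|\Pi(\pi x(u))\xi\|\ge\tfrac12. \tag{11}$$

*Proof.* Suppose not. The compact zero set of $W$ then lies in the relatively open subset of $O\times\mathbb B$ where both inequalities fail. This remains true after a small uniform perturbation of $W$. We may therefore assume that $W$ is smooth and that 0 is a regular value of $W$ and of its restriction to $O\times\partial\mathbb B$.

Then $Z=W^{-1}(0)$ is a compact $n$-manifold with boundary $Z\cap\{\|\xi\|=1\}$. For generic $\xi$, the map $W(\cdot,\xi)$ has an odd number of zeros. Hence the projection $(u,\xi)\mapsto\xi$ of $Z$ has degree 1 modulo 2 over the ball $U=\{\|v\|<1/2\}$.

Let $\mathcal N_i=\{(x,v)\mid x\in M_i,\ v\perp T_xM_i\}$, which is an $n$-manifold. Consider the maps

$$g:Z\to\bigcup_i\mathcal N_i,\quad g(u,\xi)=\big(\pi x(u),\ \xi-\Pi(\pi x(u))\xi\big),\qquad e(x,v)=v.$$

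On $\partial Z$ we have $\|\xi-t\,\Pi(\pi x(u))\xi\|>1/2$ for $0\le t\le1$. Thus $e\circ g$ is homotopic to the projection through maps that keep $\partial Z$ outside $U$. So $e\circ g$ also has odd degree over $U$.

Each manifold $\mathcal N_i\cap e^{-1}(U)$ is connected and misses $g(\partial Z)$, and $g$ is proper over it. Let $d_i$ be the degree of $g$ over it, modulo 2.

The preimages of $v\in U$ under $e|_{\mathcal N_i}$ correspond to the critical points of $v^Tx$ on $M_i$. For generic $v$ this is a Morse function, so their number is congruent to $\chi(M_i)$ modulo 2. The degree of $e\circ g$ is therefore $\sum_id_i\chi(M_i)\equiv0\pmod 2$, a contradiction. □

**Theorem 10.** *Suppose that (A1)–(A2) hold and that $M$ has no isolated points. There is a constant $C$, depending only on $c$ and $p$, with the following property. For all small $\varepsilon$ and all $N\ge C\varepsilon^{-2(p+1)/p}$, every deterministic method that succeeds using one-point subproblems of odd degree needs at least $\varepsilon^{-(p+1)/p}/C$ subproblems in the worst case.*

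*Proof.* We verify the hypothesis of Lemma 8 with $\gamma=1/4$. For $\bar x\in R^n$ and $\xi\in\mathbb B$, put

$$P_{\bar x,\xi}(x)=\beta\Big(\frac{x-\bar x}{w}\Big)\frac{\xi^T(x-\bar x)}{w},\qquad \psi_{\bar x}(x)=1-\beta\Big(\frac{2(x-\bar x)}{w}\Big). \tag{12}$$

These are profiles for a constant $\Lambda$ that depends only on $p$.

Let $x(u)$ be the $x$-part of the evaluation point of the next subproblem, and define

$$W(u,\xi)=V_{F_k[P_{x(u),\xi}]}(u).$$

This map is continuous by (3). By admissibility, it has no zero with $u\in\partial O$. The map $W(\cdot,0)=V_{F_k[0]}$ has odd degree. Lemmas 5(c) and 9 give a zero $(u,\xi)$ that satisfies (11).

Let $\bar x=x(u)$. Then $u$ is a zero of the subproblem for the single function $F_k[P_{\bar x,\xi}]$, and $\psi_{\bar x}$ vanishes near $\bar x$. It remains to check (7).

If $x\in M$ and $\psi_{\bar x}(x)<1$, then $\|x-\bar x\|<w<\varrho$. Hence $w\nabla P_{\bar x,\xi}(x)=\xi$, the second alternative in (11) holds, and $\|x-\pi\bar x\|\le2w$. For small $\varepsilon$, this gives $\|\Pi(x)\xi\|\ge1/2-Cw\ge1/4$. □

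By Remark 3 and Theorem 6, the worst-case number of merit function subproblems is $\Theta(\varepsilon^{-(p+1)/p})$ in this setting. For $p=1$, Algorithm 4 is optimal up to a constant factor.

### 3.4. The Case of Arbitrary Degree

We now allow any nonzero degree and any fixed number $q$ of evaluation points.

**Lemma 11.** *Suppose every component of $M$ has Euler characteristic zero. Then the hypothesis of Lemma 8 holds for all admissible $q$-point subproblems, with $\gamma=1/2$ and with $\Lambda$ depending only on $c,p,q$.*

*Proof.* By Hopf's theorem, $M$ has a smooth unit tangent field. Extend it to a smooth compactly supported field $\xi$ on $R^n$.

Given points $x_1,\dots,x_q$, we construct functions $P^{(i)}$ that depend continuously on $x_1,\dots,x_i$. Start with $P^{(0)}=0$, and write $e_i=\xi-w\nabla P^{(i)}$. Inductively, $e_{i-1}$ is bounded by $L_{i-1}$ and has Lipschitz constant $L_{i-1}/w$, where $L_{i-1}\ge1$ depends only on $c$ and $q$. Put $r_i=1/(12qL_{i-1})$ and

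$$P^{(i)}(x)=P^{(i-1)}(x)+\beta\Big(\frac{x-x_i}{r_iw}\Big)\frac{v_i^T(x-x_i)}{w}.$$

Here $v_i$ is $e_{i-1}(x_i)$ minus its projection onto the ball of radius $i/(4q)$ about 0. Then $\|e_i(x_i)\|\le i/(4q)$, and a constant $L_i$ as above exists.

We claim that $P^{(i)}=P^{(i-1)}$ near each $x_j$ with $j<i$. This is clear if $v_i=0$. Otherwise $\|e_{i-1}(x_i)\|>i/(4q)$, whereas $\|e_{i-1}(x_j)\|\le(i-1)/(4q)$ by induction. Hence $\|x_i-x_j\|>3r_iw$, which proves the claim.

Set

$$\psi(x)=\prod_{i=1}^q\big(1-\beta(8L_q(x-x_i)/w)\big).$$

We have $\|e_q(x_i)\|\le1/4$ for all $i$, so $\|e_q(x)\|\le1/2$ wherever $\psi(x)<1$. Thus $(P^{(q)},\psi)$ is a valid pair for a suitable $\Lambda$.

For $u\in\bar O$ and $t\in[0,1]$, run the evaluation (3), answering at $X_i$ with the derivatives of $F_k[tP^{(i)}]$. The result $W(u,t)$ is continuous. By the claim, it equals $V_{F_k[tP^{(q)}]}(u)$, so it is nonzero for $u\in\partial O$. Since $W(\cdot,0)=V_{F_k[0]}$ has nonzero degree, $W(\cdot,1)$ has a zero. The pair constructed at this zero answers the subproblem. □

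**Theorem 12.** *Suppose that (A1)–(A2) hold.*

*(a) If every component of $M$ has Euler characteristic zero, then the conclusion of Theorem 10 holds for deterministic methods with arbitrary admissible $q$-point subproblems. The constants depend on $c,p,q$.*

*(b) If a component $M_1$ has $\chi(M_1)\ne0$, then a single one-point subproblem, of degree $\chi(M_1)$, yields an exact KKT point.*

*Proof.* Part (a) follows from Lemmas 8 and 11. For (b), take $O=\{\operatorname{dist}(x,M_1)<\varrho\}\times\{\|y\|<1/\varepsilon\}$ and

$$V_f(x,y)=\big(x-\pi x+\Pi(\pi x)\nabla_xf(x,y),\ \nabla_yf(x,y)\big).$$

The normal and tangential terms of the first block are orthogonal, so every zero is a feasible KKT point. By orthogonality and (F3), the linear homotopy to $(x-\pi x,y)$ has no zero on $\partial O$. This last map has degree $\chi(M_1)$ [18, §6]. □

An isolated point has Euler characteristic 1. Part (b) therefore shows that neither the assumption on isolated points nor the assumption of odd degree can be removed from Theorem 10.

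### 3.5. The Case of Randomized Methods

A randomized method is a discrete probability distribution over deterministic methods. In this subsection we assume that there is a smooth map $\theta:M\to\mathbb R/\mathbb Z$ whose differential never vanishes. Unit modulus constraints are an example.

Let $h_3(t)=\sin4\pi t$, $I_1=[1/16,7/16]$, and $I_2=I_1+1/2$. The critical points of $h_3$ on $\mathbb R/\mathbb Z$ are interior to these arcs. At both ends of each arc $h_3'>0$, and $h_3$ is lower at the right end than at the left end. Hence, for $j=1,2$, there is a smooth periodic $h_j$ that equals $h_3$ near $I_j$ and has positive derivative outside $I_j$.

For $j=1,2$, let $\eta_j:\mathbb R/\mathbb Z\to[0,1]$ be smooth, supported in $I_j$, and equal to 1 near the critical points of $h_j$. Put $\eta_3=\eta_1+\eta_2$. Fix a cutoff $\zeta$ that equals 1 near $M$ and is supported inside the tube. With $\ell=\lceil1/w\rceil$, define

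$$P^j(x)=\zeta(x)h_j(\ell\theta(\pi x)),\qquad \psi^j(x)=\zeta(x)\eta_j(\ell\theta(\pi x)),\qquad j=1,2,3.$$

These pairs are valid for constants $\Lambda,\gamma$ independent of $w$.

**Lemma 13.** *If all $F_k[P]$ are consistent with the information received, then one of these three pairs answers any admissible one-point subproblem.*

*Proof.* Write $V_j=V_{F_k[P^j]}$. The three maps have the same degree $d\ne0$. For $j=1,2$, let $Z_j=\{x\in\operatorname{supp}\zeta\mid\ell\theta(\pi x)\in I_j\}$. These compact sets have disjoint neighborhoods $U_j$ on which $P^j=P^3$.

Suppose no pair answers the subproblem. Then every zero of $V_j$ has $x(u)\in Z_j$ for $j=1,2$, and every zero of $V_3$ has $x(u)\in Z_1\cup Z_2$. Since $V_3=V_j$ on $\{u\mid x(u)\in U_j\}$, excision and additivity give $d=d+d$. This contradicts $d\ne0$. □

**Theorem 14.** *Suppose that (A1)–(A2) hold and that $M$ admits a submersion onto a circle. There is a constant $C$, depending only on $c$ and $p$, with the following property. Let $\varepsilon$ be small and $N\ge C\varepsilon^{-4(p+1)/p}$. For every randomized method that uses at most $\varepsilon^{-(p+1)/p}/C$ admissible one-point subproblems, there are a function $f\in\mathcal F_p$ and a solver for which the output is $\varepsilon$-KKT with probability less than $1/2$.*

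*Proof.* Choose $K$ disjoint blocks of $1024K^3$ indices. Draw $K$ independent stages. The $k$th has a uniformly random pair among the three and an independent uniformly random index from block $k$. Let $f=F_K[0]$.

Fix a deterministic method with at most $T\le K/24$ subproblems, and reveal the stages in order. Given a subproblem, reveal the next pair. If it answers the subproblem, return a corresponding zero, chosen by a fixed rule. In either case, reveal the index of that stage afterwards. Repeat until the subproblem is answered. After the method outputs a point, reveal the remaining stages.

Stop this simulation if a revealed index is blocked, in the sense of Lemma 8, by an evaluation point or output already produced. There are at most $K$ such points. This event therefore has total probability at most $K\cdot K\cdot256K/(1024K^3)=1/4$.

Until then, Lemma 7(b) keeps all $F_k[P]$ consistent with the answers. By Lemma 13, each trial succeeds with conditional probability at least $1/3$. The expected number of trials is at most $3T\le K/8$. The trials thus exhaust all $K$ stages with probability at most $1/8$.

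With probability at least $5/8$, neither event occurs. Then all answers are correct for $f$, and $i_K$ is not blocked by the output. By (10), the output is not $\varepsilon$-KKT.

Let the actual solver follow the simulation as long as it gives correct answers for $f$, and return any zero otherwise. This rule depends only on the stages and on the submitted subproblems. Averaging over the randomized method and the finitely many choices of stages proves the theorem. □

## 4. The Unit Sphere

The free variables only provide room for the hidden coordinates. On a sphere, tangent directions serve the same purpose.

**Theorem 15.** *Let $c(x)=\|x\|^2-1$, $N=0$, and $p=1$. There is an absolute constant $C$ such that, for small $\varepsilon$ and $n\ge C\varepsilon^{-4}$, every deterministic method that succeeds using one-point subproblems of odd degree needs at least $\varepsilon^{-2}/C$ subproblems in the worst case.*

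*Proof.* Split $x=(x',x'')$ into blocks of sizes $n'=\lfloor n/2\rfloor$ and $n''=n-n'$. Let $M'$ and $M''$ be the unit spheres of the blocks. We build two functions of the form (8), namely $F'$ for $M'\times R^{n''}$ and $F''$ for $M''\times R^{n'}$.

Use the profiles (12), $\gamma=1/4$, and $K=\lfloor(64w)^{-2}\rfloor$. The constants of Lemma 7 are then absolute. For small $w$ we have $1/16\le Rw\le1/8$.

Write $F'=E'+h(\|y\|)$ and $F''=E''+h(\|y\|)$, where $h$ is the square root term in (8). The functions $E',E''$ vanish for $\|y\|\ge1/4$. They and their first two derivatives are bounded by an absolute constant. The slope of $h$ on $[1/4,3/4]$ is at least $1/C$.

Let $\bar h$ be smooth and nondecreasing, equal to $h$ on $[0,3/4]$, and constant on $[0.9,\infty)$, with its first two derivatives bounded by an absolute constant. Let $\zeta$ be a cutoff equal to 1 on $[7/8,9/8]$ and supported in $[3/4,5/4]$. Define

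$$f=\frac1{C_2}\Big(\zeta(\|x'\|)E'\big(\tfrac{x'}{\|x'\|},x''\big)-\zeta(\|x''\|)E''\big(\tfrac{x''}{\|x''\|},x'\big)+\bar h(\|x''\|)-\bar h(\|x'\|)\Big). \tag{13}$$

For a large absolute constant $C_2$, we have $f\in\mathcal F_1$.

On the part of the sphere where $\|x''\|<1/3$, the function $C_2f$ equals $F'(x'/\|x'\|,x'')$ up to a constant. Where $\|x'\|<1/3$, it equals $-F''(x''/\|x''\|,x')$ up to a constant. Both coordinate changes have uniformly bounded derivatives and inverses. Where both block norms are at least $1/4$, one of them is at most $3/4$. Rotating from one block towards the other then changes $f$ at a rate of at least $1/C$.

Take $w$ to be a large constant multiple of $\varepsilon$. By Lemma 7(c), any $\varepsilon$-KKT point, after normalization, lies in one of the first two regions and satisfies (10) for the corresponding function.

It remains to answer a subproblem. Let $\hat M=(M'\times\{0\})\cup(\{0\}\times M'')$. Its components are spheres, so their Euler characteristics are even. Their tubes of radius $\varrho=1/2$ are disjoint and contain the supports of the two $E$-terms in their interiors.

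Write $\xi=(\xi',\xi'')$. If the evaluation point $x(u)$ is in the first tube, use the profile $P_{x'/\|x'\|,\xi'}$ in $F'$. If it is in the second, use $P_{x''/\|x''\|,\xi''}$ in $F''$. Set any remaining trial profile to zero. The resulting map $W(u,\xi)=V_f(u)$ is continuous, and Lemma 9 applies to $\hat M$.

Return the zero that the lemma provides. If its evaluation point lies in neither open tube, no stage is needed. Otherwise (12) gives a valid pair, as in Theorem 10, and we add a stage to the corresponding function.

Choose the indices as in Lemma 8, which is possible when $n',n''\ge257K^2$. If the method stops after fewer than $K$ subproblems, add a last stage to both functions, using indices not blocked by the normalized output. All answers remain correct, and the output is not $\varepsilon$-KKT. □

For this constraint, the constants in the proof of Theorem 6(a) do not depend on $n$. The order $\varepsilon^{-2}$ is therefore sharp.

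## 5. Conclusions

We have considered compact constant rank constraints without isolated feasible points, in high dimension and from a feasible start. If the inner solver guarantees only stationarity, exact solution of one-point merit function subproblems does not improve the deterministic worst-case order of the number of outer iterations. For Lipschitz gradients, the simple subproblem (4) is already optimal. Any better guarantee must use something outside this model, such as a descent condition on the inner solver or further structure of the objective.

Two questions remain open. The first is whether Theorem 10 holds for randomized methods on every such feasible set. The second is how the constant in Theorem 12(a) must depend on $q$.

## References

[1] M. R. Hestenes, "Multiplier and gradient methods," *Journal of Optimization Theory and Applications*, vol. 4, pp. 303–320, 1969.

[2] M. J. D. Powell, "A method for nonlinear constraints in minimization problems," in *Optimization*, R. Fletcher, Ed., pp. 283–298, Academic Press, 1969.

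[3] A. R. Conn, N. I. M. Gould, and P. L. Toint, "A globally convergent augmented Lagrangian algorithm for optimization with general constraints and simple bounds," *SIAM Journal on Numerical Analysis*, vol. 28, pp. 545–572, 1991.

[4] R. Andreani, E. G. Birgin, J. M. Martínez, and M. L. Schuverdt, "On augmented Lagrangian methods with general lower-level constraints," *SIAM Journal on Optimization*, vol. 18, pp. 1286–1309, 2007.

[5] L. Niu and Y. Yuan, "A new trust-region algorithm for nonlinear constrained optimization," *Journal of Computational Mathematics*, vol. 28, pp. 72–86, 2010.

[6] X. Wang and Y. Yuan, "An augmented Lagrangian trust region method for equality constrained optimization," *Optimization Methods & Software*, vol. 30, pp. 559–582, 2015.

[7] H. Zhang and Q. Ni, "A new augmented Lagrangian method for equality constrained optimization with simple unconstrained subproblem," *Discrete Dynamics in Nature and Society*, 2017.

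[8] Z. Lu and Y. Zhang, "An augmented Lagrangian approach for sparse principal component analysis," *Mathematical Programming*, vol. 135, pp. 149–193, 2012.

[9] G. N. Grapiglia and Y. Yuan, "On the complexity of an augmented Lagrangian method for nonconvex optimization," *IMA Journal of Numerical Analysis*, vol. 41, 2021.

[10] E. G. Birgin and J. M. Martínez, "Complexity and performance of an augmented Lagrangian algorithm," *Optimization Methods & Software*, vol. 35, pp. 885–920, 2020.

[11] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, pp. 71–120, 2020.

[12] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, "The complexity of gradient descent: CLS = PPAD ∩ PLS," arXiv:2011.01929.

[13] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," arXiv:2310.09157.

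[14] P. W. Goldberg and A. Hollender, "The Hairy Ball problem is PPAD-complete," arXiv:1902.07657.

[15] H. Amann, "A note on degree theory for gradient mappings," *Proceedings of the American Mathematical Society*, vol. 85, pp. 591–595, 1982.

[16] J. W. Milnor and J. D. Stasheff, *Characteristic Classes*, Princeton University Press, 1974.

[17] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and P. L. Toint, "Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models," *Mathematical Programming*, vol. 163, pp. 359–368, 2017.

[18] J. W. Milnor, *Topology from the Differentiable Viewpoint*, University Press of Virginia, 1965.
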